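# Online Tensor Prediction in the Time and Memory of the t-SVD Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online prediction of the entries of an $m\times n\times d$ tensor. An adaptive adversary chooses the entries and the convex losses, and the comparator has bounded entries and tubal rank $r$. The algorithm of Pothier, Girson and Aeron for this problem stores about $(m+n)^2d$ numbers and solves a semidefinite program in every round. We give an algorithm with regret $\sqrt{r(m+n)dT}$, worst-case time $d+T/(m+n)$ per round, and memory $(m+n)d+T$, each up to a subpolynomial factor. Any constant average regret is thus reached with about $rd$ operations per round and $r(m+n)d$ words. These are the costs of evaluating one entry from t-SVD factors that are already known, and of storing those factors. The regret, and the memory at constant accuracy, are optimal up to the subpolynomial factor. The result needs no incoherence assumption and holds for tensors of every order.

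## I. Introduction

This paper concerns the computational cost of predicting an array in $[-1,1]^{m\times n\times d}$ one entry at a time. In round $t$ an adversary names an entry, the learner predicts its value, and the adversary reveals a convex Lipschitz loss. The learner is compared with the best tensor of low *tubal rank*, the rank associated with the tensor singular value decomposition (t-SVD) [2], [3]. Put $N=m+n$.

Pothier, Girson and Aeron [1] posed this problem and proved a regret bound for their online tensor exponentiated gradient algorithm (OTEG). OTEG maintains $d$ dense matrices of order $2N$ and projects them by semidefinite programming in each round. Because of this cost, the experiments in [1] use a simplified update to which the theorem does not apply.

The model itself is much cheaper. The factors of a tensor of tubal rank $r$ occupy $rNd$ numbers, and one entry is computed from them with $rd$ multiplications. We show that, at constant accuracy and up to subpolynomial factors, *learning such a tensor against an adversary costs no more per round than evaluating it*.

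There are two obstacles. First, a round cannot afford even one pass over a vector of length $N$. Second, every observation changes all $d$ Fourier slices. Each slice therefore receives about $rd$ observations per row, and the standard sketch for one such slice has about $rd$ columns. Even with the first obstacle removed, sketching the slices separately would take $rd^2$ time per round and $rNd^2$ memory. We remove the extra factor $d$ by letting the sketch width depend on the row or column, the frequency and the time.

### A. Relation to existing work

OTEG extends the matrix algorithm of Hazan, Kale and Shalev-Shwartz [4], which builds on [5] and takes $\tilde O(N^3)$ time per round. Other adversarial methods use spectral norm computations [6] or the log-determinant regularizer [7]. Sketches of the matrix exponential [8], [9] replace the eigendecomposition by matrix-vector products. In each of these methods a round costs at least $N$ operations.

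Cheap updates are known under statistical assumptions, for matrices [10] and for Tucker tensors [11]. For the t-SVD, alternating minimization [12] assumes random sampling and takes more than $mnd$ time, and the streaming method of [13] processes one lateral slice at a time. The benchmark of learning in the time needed to evaluate the factors on the sample is the "verification time" of [14]. That work treats batch matrix completion from random entries. Its goal, high-precision recovery, differs from ours.

We use several known ideas:

- the trace exponential as a potential for online prediction [5], [15], and its random sketch [8];
- the reduction from constrained to unconstrained prediction in [16];
- rebuilding at several time scales, as in dynamic graph algorithms [17];
- counters and hashing in the spirit of frequent-item algorithms [18], [19];
- Maurey's sampling argument, used as in [20] to transfer a lower bound from sparse combinations to general ones.

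### B. Organization of the paper

Section II recalls the tensor algebra, and Section III defines the comparator class. Section IV gives the problem, the results and the algorithm. Section V compares costs, and Section VI concludes. The main proofs are in the Appendix.

### C. Notation

Tensors are written $\mathcal A$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix, and $\dagger$ is the conjugate transpose. Logarithms are natural unless a base is shown. An arithmetic operation, a random bit, a character value and a subgradient each have unit cost. Precision is discussed in Section VII-D.

## II. Linear algebra for tensors

### A. The t-product and the Fourier domain

The third index ranges over an abelian group $\Gamma$ of order $d$. The cyclic group gives the usual 3-D framework. A product of cyclic groups gives tensors of higher order, where $d$ is the product of all dimensions after the second. The t-product is
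$$(\mathcal U\star\mathcal V)(i,j,k)=\sum_a\sum_{x\in\Gamma}\mathcal U(i,a,x)\,\mathcal V(a,j,k-x).$$
Let $\Omega$ be the set of the $d$ characters of $\Gamma$, called *frequencies*. We normalize the Fourier slices by
$$\hat A_\omega=\frac1d\sum_{k}\overline{\omega(k)}\,\mathcal A(:,:,k),\qquad \mathcal A(i,j,k)=\sum_\omega\omega(k)\hat A_\omega(i,j).$$

### B. Complexity measures from the t-SVD

The tubal rank of $\mathcal A$ is $r=\max_\omega\operatorname{rank}\hat A_\omega$. The t-SVD gives $\mathcal A=\mathcal U\star\mathcal V$ with factors of sizes $m\times r\times d$ and $r\times n\times d$. We work with the finer *total rank*
$$R=\sum_\omega\operatorname{rank}\hat A_\omega\le rd,$$
which is the $\ell_1$ norm of the multi-rank of [3].

## III. Positive semidefinite embeddings of tensors

**Definition III.1.** The class $\mathscr S(\beta,\tau)$ consists of the tensors $\mathcal A\in[-1,1]^{m\times n\times d}$ with the following property. There are positive semidefinite matrices $X_\omega$, indexed by the disjoint union of the rows and columns, such that $X_\omega(i,j)=\hat A_\omega(i,j)$ for every row $i$ and column $j$, and
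$$\max_v\sum_\omega X_\omega(v,v)\le\beta,\qquad \sum_\omega\operatorname{Tr}X_\omega\le\tau .$$

A $(\boldsymbol\beta,\boldsymbol\tau)$-decomposable tensor in the sense of [1], with entries in $[-1,1]$, lies in $\mathscr S(2\|\boldsymbol\beta\|_1,\|\boldsymbol\tau\|_1)$. Indeed, if its Hermitian symmetrized slice is decomposed as $P_\omega-Q_\omega$, take $X_\omega=P_\omega+\Sigma Q_\omega\Sigma$ with $\Sigma=\operatorname{diag}(I_m,-I_n)$.

**Lemma III.1.** *A tensor with entries in $[-1,1]$ and total rank at most $R$ lies in $\mathscr S(\sqrt R,N\sqrt R)$.*

*Proof.* Consider the real matrix with rows $(i,x)$, columns $(j,y)$ and entries $\mathcal A(i,j,x-y)$. The Fourier transform makes it block diagonal with blocks $d\hat A_\omega$, so its rank is at most $R$.

A real matrix of rank at most $R$ with entries in $[-1,1]$ is a matrix of inner products of vectors of squared norm at most $\sqrt R$ [21]. Write $\mathcal A(i,j,x-y)=u_{ix}u_{jy}^\dagger$ with such row vectors. Put
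$$\hat u_{v\omega}=\frac1d\sum_x\overline{\omega(x)}u_{vx},\qquad X_\omega(v,v')=\hat u_{v\omega}\hat u_{v'\omega}^\dagger .$$
Then $X_\omega(i,j)=\hat A_\omega(i,j)$. Parseval's identity gives $\sum_\omega X_\omega(v,v)=\frac1d\sum_x\|u_{vx}\|^2\le\sqrt R$. ∎

## IV. Online prediction for tensors: problem set-up and main results

> **Online Tensor Prediction.** For $t=1,\dots,T$:
>
> 1. The adversary names an entry $(i_t,j_t,k_t)$.
> 2. The learner predicts $p_t\in[-1,1]$.
> 3. The adversary reveals a convex $G$-Lipschitz function $l_t$ on $[-1,1]$, and the learner pays $l_t(p_t)$.

The adversary sees all predictions made so far, but not the learner's random bits. The predictions need not come from a tensor in the comparator class. Define
$$\operatorname{Regret}(\mathcal A)=\sum_{t=1}^T\big[l_t(p_t)-l_t(\mathcal A(i_t,j_t,k_t))\big].$$

**Theorem IV.1 (Main Result).** *Let $\Delta\ge1$ be a power of $4$ with $T\le N\Delta$. Put $Z=16Nd\Delta$ and $\lambda=\lceil C\log Z\rceil$, where $C$ is a sufficiently large absolute constant. Let $L$ be an integer with $1\le L\le\sqrt{\log Z}$.*

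*Algorithm 1 uses $T^{1/L}\lambda^{L+O(1)}(d+\Delta)$ operations in every round and $\lambda^{L+O(1)}N(d+\Delta)$ words of memory. With probability at least $1-1/Z$, simultaneously for all $\beta,\tau$ and all $\mathcal A\in\mathscr S(\beta,\tau)$,*
$$\operatorname{Regret}(\mathcal A)\le G\left[1+\lambda^{2L+3}\left(\tau\sqrt\Delta+\frac{\beta T}{\sqrt\Delta}\right)\right].$$

For fixed $L$, the overhead in regret and memory is polylogarithmic. For $L=\lfloor\sqrt{\log Z/\log\log Z}\rfloor$, all three overheads have the form
$$\Lambda=\exp\!\big(O(\sqrt{\log Z\log\log Z})\big)=Z^{o(1)}.$$
When $1\le\tau\le\beta\min(N,T)$, the least admissible $\Delta\ge\beta T/\tau$ gives regret $\Lambda G\sqrt{\beta\tau T}$. This recovers the guarantee of [1] up to $\Lambda$.

**Corollary IV.1.** *Let the comparators be all tensors with entries in $[-1,1]$ and total rank at most $R$, where $1\le R\le Nd$. Let $0<\varepsilon\le1$.*

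*(a) For $T\ge N$, expected regret $\Lambda G\sqrt{RNT}$ is attained with time $\Lambda(d+T/N)$ per round and memory $\Lambda(Nd+T)$. Here $\Lambda=(NdT)^{o(1)}$.*

*(b) For every horizon, expected regret $\varepsilon GT+\Lambda GRN/\varepsilon$ is attained with time $\Lambda(d+R/\varepsilon^2)$ per round and memory $\Lambda N(d+R/\varepsilon^2)$. Here and in (c), $\Lambda=(Nd/\varepsilon)^{o(1)}$.*

*(c) From $\Lambda RN/\varepsilon^2$ independent samples of any distribution on entries and losses, one obtains a randomized predictor with expected excess loss at most $\varepsilon G$. Each sample, and each later prediction, costs $\Lambda(d+R/\varepsilon^2)$ operations.*

For tubal rank $r$, take $R=rd$. Standard arguments give matching lower bounds on the regret and on the memory at constant accuracy.

**Proposition IV.1.** *Let $r\le\min(m,n)$ and $W=rd\max(m,n)$. Against tensors of tubal rank at most $r$ with entries in $[-1,1]$, every learner has worst-case expected regret at least $\frac G2\sqrt{WT}$ when $T\ge W$. A learner that keeps $s$ bits between rounds has worst-case expected regret at least $GT(1-\sqrt{2s/W})$.*

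***Proof outline.*** The regret is controlled by the spectral norms of the Fourier slices of the accumulated gradient. Our prediction is a sum of bets that earn a very large profit if one of these norms becomes large. Clipping caps the profit, so the norms stay small.

Each bettor tracks a trace exponential. It can use an outdated sketch throughout a block of rounds, provided that the gradient of that block has small norm. Bettors of the same kind, working on shorter blocks, enforce this condition.

Sketch errors at different frequencies are independent. A narrow sketch therefore suffices unless a few frequencies carry much of the weight at some row or column. Counters detect those frequencies and send them to wider sketches. In any round, only $O(\Delta/\rho)$ frequencies reach width $\rho\ge2$.

### A. The betting game

Let $V$ consist of $m+N$ row vertices and $n+N$ column vertices. Each row or column index starts with its own vertex. When an index is queried and its vertex has already served in $\Delta$ rounds, it receives an unused vertex on the same side. This happens at most $T/\Delta\le N$ times on each side. From now on $i$ and $j$ denote vertices.

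A *query* is a tuple $e=(i,j,k,\nu_i,\nu_j)$, where $\nu_v<\Delta$ counts the earlier rounds involving $v$. There are at most $Z^2$ possible queries. We write $v\in e$ for $v\in\{i,j\}$. Let $E_{e\omega}$ be the Hermitian $V\times V$ matrix whose only nonzero entries are
$$E_{e\omega}(j,i)=\omega(k),\qquad E_{e\omega}(i,j)=\overline{\omega(k)}.$$

In round $t$ a bettor sees $e_t$ and names a real bet. It then receives $g_t\in[-1,1]$ and earns $g_t$ times its bet. A *mask* $F$ assigns a set $F(e)\subseteq\Omega$ to every query. The *gradient matrices* of a set $\mathcal I$ of rounds under $F$ are
$$\sum_{t\in \mathcal I:\ \omega\in F(e_t)}g_tE_{e_t\omega}\qquad(\omega\in\Omega).$$

### B. Nodes, accounts and the routing of frequencies

Set
$$B=\lceil T^{1/L}\rceil,\qquad \mathcal P=\{1,2,4,\dots,\Delta\},\qquad J=|\mathcal P|,\qquad \theta_\ell=\lambda^{2\ell+3}\sqrt\Delta .$$
For large $C$ we have $5J\le\lambda$. Fix a real polynomial $q$ of degree $O(\lambda)$ such that
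$$e^x\le q(x)^2\le e^x+1/B\qquad(|x|\le\lambda+1).\tag{1}$$
To obtain it, take a Taylor polynomial of $e^{x/2}$ with error at most $2^{-4\lambda}$ on this interval, and add $2^{-4\lambda}$.

A *node* of level $\ell$ lives for at most $B^\ell$ consecutive rounds and has a mask $F$ that is fixed at its birth. The root has level $L$, lives for all $T$ rounds, and has $F\equiv\Omega$. A node of level $0$ does nothing.

A node of level $\ell\ge1$ cuts its life into at most $B$ *blocks* of $B^{\ell-1}$ rounds, the last possibly shorter. It owns $2J$ bettors, called *accounts*. For each $\rho\in\mathcal P$, one account is active in the odd blocks and another in the even blocks. An account uses its idle blocks for precomputation.

An account has scale $\mu=\theta_{\ell-1}$ and the following state, initially zero:

- the number $a_v$ of its active rounds that involved $v$;
- counters $a_{v\omega}\in\{0,\dots,\rho\}$, called *full* when equal to $\rho$;
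- the sum $M_\omega$ of the terms $g_tE_{e_t\omega}$ routed to it, stored implicitly.

Define
$$D_\omega=\frac18\operatorname{diag}\Big(\frac{a_v}\Delta+\frac{a_{v\omega}}\rho\Big)_{v\in V},\qquad H_\omega=\frac{M_\omega}\mu-D_\omega .$$
Note that $0\preceq D_\omega\preceq I/4$.

A *sketch of width $c$* is a matrix with $c\lambda^2$ columns and independent uniform entries $\pm(c\lambda^2)^{-1/2}$. An active block proceeds as follows.

**Weights.** Let $Y_\omega=q(H_\omega)$, evaluated at the start of the block. Let $y_{v\omega}$ be its row $v$, and put
$$w_{v\omega}=\|y_{v\omega}\|^2,\qquad \sigma_v=\sum_{\omega\in\Omega}w_{v\omega}.$$
The account never forms $Y_\omega$. It computes estimates $\bar w_{v\omega}=\|y_{v\omega}S^0_\omega\|^2$ from fresh sketches $S^0_\omega$ of width $1$, and sets $\bar\sigma_v=\sum_\omega\bar w_{v\omega}$. These quantities stay fixed during the block.

**Routing.** On query $e$, each $\omega\in F(e)$ goes to the active account with the smallest $\rho$ for which neither $a_{i\omega}$ nor $a_{j\omega}$ is full. Let $F_\rho(e)$ be the set sent to account $\rho$.

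**Charging.** At the end of the round, every active account does the following for both $v\in e$. It increments $a_v$. It also increments the non-full counter $a_{v\omega}$ with the largest $\bar w_{v\omega}$, if there is one. Ties are broken in a fixed order.

Before a round involving $v$, the counters of an account at $v$ sum to less than $\Delta$. So the account $\rho=\Delta$ can always accept a frequency. A frequency sent to $\rho\ge2$ is full at $i$ or $j$ in account $\rho/2$. Hence
$$\rho\,|F_\rho(e)|\le\max(d,4\Delta).\tag{2}$$

Within a block, the counters at $v$ depend only on how often $v$ has appeared, and the query records this number. Therefore **the whole map $F_\rho$ is determined at the start of the block**. We set it to $\emptyset$ on queries that can no longer occur.

For the duration of the block, account $\rho$ creates a *child* node of level $\ell-1$ with mask $F_\rho$.

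### C. Sketches and bets

Fix an account and an active block. Define the *class* $c_{v\omega}$ as the least $c\in\mathcal P$ such that $c=\rho$ or $c\,\bar\sigma_v\ge\Delta\bar w_{v\omega}$. Then
$$c_{v\omega}\le\rho,\qquad \sum_\omega c_{v\omega}\le d+2\Delta.\tag{3}$$

For every $c\in\mathcal P$ with $c\le\rho$, draw fresh sketches $S^c_\omega$ of width $c$, independently over $c$ and $\omega$. Also draw independent uniformly random maps $h_c:\Omega\to\{1,\dots,\Delta/c\}$, whose values are called *buckets*. The account stores $y_{v\omega}S^c_\omega$ only for $c\le c_{v\omega}$.

For a query $e$, define
$$\psi_e=\sum_{\omega\in F_\rho(e)}2\operatorname{Re}\Big[\omega(k)\,(y_{i\omega}S^{c}_\omega)(y_{j\omega}S^{c}_\omega)^\dagger\Big],$$
where each term uses $c=\min(c_{i\omega},c_{j\omega})$.

Let $v\in e$, and let $u$ be the other vertex of $e$. Let $z_{e,v}$ be the family of row vectors whose component at $\omega$ is $E_{e\omega}(v,u)\,y_{u\omega}$ for $\omega\in F_\rho(e)$, and zero otherwise. Split it as $z_{e,v}=\sum_cz^c_{e,v}$, where $z^c_{e,v}$ retains the frequencies with $c_{u\omega}=c$.

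For any family $z=(z_\omega)_\omega$, define $\Pi_cz$ bucket by bucket:
$$(\Pi_cz)_b=\sum_{\omega:\,h_c(\omega)=b}z_\omega S^c_\omega .$$
The *feature* $\phi_{e,v}$ is the concatenation over $c$ of the vectors $\Pi_cz^c_{e,v}$. It has at most $J\Delta\lambda^2$ coordinates. Both $\psi_e$ and $\phi_{e,v}$ use only stored vectors.

In round $t$ the account bets
$$\frac{\psi_{e_t}}\mu+\frac{4\lambda^2}{\mu^2}\sum_{v\in e_t}\operatorname{Re}\Big\langle\phi_{e_t,v},\ \sum_{s<t:\ v\in e_s}g_s\phi_{e_s,v}\Big\rangle .\tag{4}$$
Here $s$ ranges over the current block. The inner sum is maintained at each vertex.

### D. An algorithm for Online Tensor Prediction

> **Algorithm 1.** Create the root. In each round $t$:
>
> 1. Form the query $e_t$. Open the blocks and nodes that begin now, and route the frequencies from the root downward.
> 2. Let $\bar p_t$ be $Z^{-4}$ times the sum of the bets (4) of all active accounts.
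> 3. Predict the point $p_t$ of $[-1,1]$ nearest to $\bar p_t$.
> 4. Choose $\gamma_t\in[-1,1]$ such that $-G\gamma_t$ is a subgradient of $l_t$ at $p_t$.
> 5. Set $g_t=0$ if $|\bar p_t|>1$ and $\gamma_t\bar p_t>0$. Otherwise set $g_t=\gamma_t$.
> 6. Update the active accounts, and advance the precomputation of the idle ones.

## V. Comparison of costs

The table is for tubal rank $r$ and constant average regret. It omits subpolynomial factors.

| Method | Work per round | Memory |
|---|---|---|
| OTEG [1] | $d$ matrix exponentials of order $2N$ and a semidefinite projection | $N^2d$ |
| Algorithm 1 | $rd$ | $rNd$ |
| Evaluating known factors | $rd$ | $rNd$ |

The total time to reach this accuracy is about $Nr^2d^2$. When $r^2d$ is polynomially smaller than $\min(m,n)$, this is less than the number of entries in the tensor. The comparison is asymptotic: the omitted factors are large at practical sizes, and we report no experiments.

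## VI. Conclusion and Future Work

Tensors of low tubal rank can be predicted against an adaptive adversary with almost optimal regret. At constant accuracy, this needs almost no resources beyond those used to store and evaluate the factors. We have not proved a lower bound on the time per round. We also leave open whether all three overheads can be polylogarithmic at once in this setting, and whether the same costs are possible for non-abelian groups.

## VII. Appendix

We use two published inequalities. The Golden–Thompson inequality states that $\operatorname{Tr}e^{A+A'}\le\operatorname{Tr}(e^Ae^{A'})$ for Hermitian $A,A'$. The Hanson–Wright inequality [22] states that, for a real matrix $A$ and a vector $\xi$ of independent uniform signs,
$$\Pr\big(|\xi^\top A\xi-\operatorname{Tr}A|>x\big)\le2\exp\Big(-c_0\min\Big\{\frac{x^2}{\|A\|_F^2},\frac x{\|A\|}\Big\}\Big),$$
where $c_0>0$ is absolute. It also holds for Hermitian $A$, by passing to the real part.

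In particular, for a fixed complex row vector $y$ and a sketch $S$ of width $c$,
$$\Pr\big(\|yS\|^2\notin[\tfrac12\|y\|^2,\,2\|y\|^2]\big)\le2e^{-c_0c\lambda^2/4}\le e^{-6c\lambda}.\tag{5}$$
Below, the exponents in $Z^{O(1)}$ do not depend on $C$.

### A. Accuracy of the sketches

For an account and an active block, define
$$\kappa_e=\sum_{v\in e}\Big(\frac{\sigma_v}\Delta+\frac1\rho\max_{\omega\in F_\rho(e)}w_{v\omega}\Big),$$
where an empty maximum is zero.

**Lemma VII.1.** *With probability at least $1-Z^{O(1)}e^{-\lambda}$, the following statements all hold.*

1. *For all $v,\omega$, we have $\frac12w_{v\omega}\le\bar w_{v\omega}\le2w_{v\omega}$.*
2. *For every query $e$, we have $\big|\psi_e-\sum_{\omega\in F_\rho(e)}\operatorname{Tr}(E_{e\omega}Y_\omega^2)\big|\le\sqrt\Delta\,\kappa_e$.*
3. *For every $e$ and $v\in e$, we have $\|\phi_{e,v}\|^2\le2\Delta\kappa_e$.*
4. *For every vertex $v$, every list of at most $\Delta$ queries $e_t\ni v$, and all $g_t\in[-1,1]$,*
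$$\Big\|\sum_tg_tz_{e_t,v}\Big\|^2\le\lambda^2\Big\|\sum_tg_t\phi_{e_t,v}\Big\|^2+\lambda^4\Delta\sum_t\kappa_{e_t}.$$

*Proof.* Statement 1 follows from (5) and a union bound. Assume it from now on.

Condition on the history before the block and on the weight estimates in this node and its ancestors. This fixes $Y_\omega$, the classes and the map $F_\rho$. The sketches $S^c_\omega$ with $c\ge1$ and the maps $h_c$ have not yet influenced any prediction, so they keep their original distribution.

By statement 1 and the definition of the classes,
$$\sigma_i+\sigma_j\le\Delta\kappa_e,\qquad w_{v\omega}\le4c_{v\omega}\kappa_e\quad(v\in e,\ \omega\in F_\rho(e)).\tag{6}$$
Queries with $\kappa_e=0$ contribute only zero vectors and can be ignored.

*Statement 2.* The number $\psi_e$ is a quadratic form in independent signs, and its mean is the stated sum of traces. Its matrix $A$ is block diagonal. Frequency $\omega$ contributes $c\lambda^2$ blocks equal to $Y_\omega E_{e\omega}Y_\omega/(c\lambda^2)$, where $c=\min(c_{i\omega},c_{j\omega})$.

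We have $\|Y_\omega E_{e\omega}Y_\omega\|_F\le2\sqrt{w_{i\omega}w_{j\omega}}$. Also (6) gives $w_{i\omega}w_{j\omega}/c\le4\kappa_e(w_{i\omega}+w_{j\omega})$. Therefore
$$\|A\|_F^2\le16\Delta\kappa_e^2/\lambda^2,\qquad \|A\|\le4\sqrt\Delta\,\kappa_e/\lambda^2 .$$
Apply Hanson–Wright with $x=\sqrt\Delta\kappa_e$, and take a union bound over the queries.

*Statement 3.* Fix $c$. Write $z[b]$ for the restriction of a family $z$ to the frequencies in bucket $b$. By (6), $\|z^c_{e,v}[b]\|^2$ is a sum of independent terms in $[0,4c\kappa_e]$ with total mean at most $c\kappa_e$. Hence
$$\mathbb E\exp\big(\|z^c_{e,v}[b]\|^2/(4c\kappa_e)\big)\le\exp((e-1)/4)<2 .$$
Given $h_c$, the vector $(\Pi_cz)_b$ is a width-$c$ sketch of the concatenated vector $z[b]$, and different buckets use independent sketches. By Markov's inequality, (5) and a union bound, we may assume that for all $c,e,v,b$,
$$\|z^c_{e,v}[b]\|^2\le4\lambda c\kappa_e,\qquad \|(\Pi_cz^c_{e,v})_b\|^2\le2\|z^c_{e,v}[b]\|^2.\tag{7}$$
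Sum the second inequality over $b$ and $c$, and use (6). This proves statement 3.

*Statement 4, sparse sums.* Fix $c$ and $h_c$. Call bucket $b$ *bad* for $z'$ if $\|(\Pi_cz')_b\|^2<\frac12\|z'[b]\|^2$. Rescaling $z'$ does not change which buckets are bad.

For an integer $f\ge1$, consider all sums of $cf$ terms from the set $\{0\}\cup\{\pm z^c_{e,v}\}_{e,v}$. There are at most $e^{\lambda cf}$ such sums, and at most $e^{\lambda f}$ sets of $\lceil f/2\rceil$ buckets. By (5) and independence of the buckets, the probability that some such sum has at least $f/2$ bad buckets is at most
$$e^{\lambda cf+\lambda f-3c\lambda f}\le e^{-\lambda f}.$$
Summing over $f$ and $c$, we may assume that this never happens.

*Statement 4, general sums.* The rest of the proof is a deterministic consequence of these events. Fix $c$, and put
$$z=\sum_tg_tz^c_{e_t,v},\qquad \bar\kappa=\sum_t\kappa_{e_t}.$$
Order the buckets so that the numbers $\alpha_b=\|z[b]\|^2$ are nonincreasing. Fix $f\le\Delta/c$.

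Draw $cf$ independent auxiliary vectors. Each equals $\operatorname{sign}(g_t)z^c_{e_t,v}$ with probability $|g_t|/\Delta$, and zero with the remaining probability. Let $z'$ be $\Delta/(cf)$ times their sum, so that $\mathbb Ez'=z$. By (7), every bucket satisfies
$$\mathbb E\Big[\|(z'-z)[b]\|^2+\|(\Pi_c(z'-z))_b\|^2\Big]\le\frac\Delta{cf}\cdot12\lambda c\bar\kappa .$$
Choose an outcome for which these errors, summed over $b\le f$, are at most $12\lambda\Delta\bar\kappa$.

At least $f/2$ of the first $f$ buckets are not bad for $z'$. Each of them satisfies
$$\|z[b]\|\le\|(z'-z)[b]\|+\sqrt2\,\|(\Pi_c(z'-z))_b\|+\sqrt2\,\|(\Pi_cz)_b\| .$$
Square, apply Cauchy–Schwarz, and sum over these buckets:
$$\frac f2\,\alpha_f\le5\big(\|\Pi_cz\|^2+12\lambda\Delta\bar\kappa\big).$$
Since $\sum_{f\le\Delta}1/f\le J$, it follows that
$$\|z\|^2\le10J\big(\|\Pi_cz\|^2+12\lambda\Delta\bar\kappa\big).$$
Finally, add the at most $J$ classes and use Cauchy–Schwarz again:
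$$\Big\|\sum_tg_tz_{e_t,v}\Big\|^2\le10J^2\Big\|\sum_tg_t\phi_{e_t,v}\Big\|^2+120J^3\lambda\Delta\bar\kappa .$$
This proves statement 4, because $5J\le\lambda$. ∎

There are at most $TJ^{L-\ell}$ nodes of level $\ell$. Also $J^L\le Z$, since $J\le\log_2Z$ and $L\le\sqrt{\log Z}$. So there are at most $Z^3$ accounts, and at most $Z^3$ pairs of an account and an active block. For large $C$, Lemma VII.1 holds for all these pairs with probability at least $1-1/Z$. We call this the *good event*. Its statements cover all queries and coefficients, including those chosen adaptively during a block.

### B. Analysis of the betting game

Consider an initial segment of an active block of an account. Let $K_\omega$ be the increase of $M_\omega/\mu$ over the segment, and let $D'_\omega$ be the increase of $D_\omega$.

**Lemma VII.2.** *On the good event, the account's profit over the segment is at least*
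$$\sum_\omega\operatorname{Tr}\Big[Y_\omega^2\big(K_\omega+2K_\omega^2-\tfrac12D'_\omega\big)\Big].$$

*Proof.* By (4), the profit equals
$$\frac1\mu\sum_tg_t\psi_{e_t}+\frac{2\lambda^2}{\mu^2}\sum_v\Big(\Big\|\sum_{t:\,v\in e_t}g_t\phi_{e_t,v}\Big\|^2-\sum_{t:\,v\in e_t}g_t^2\|\phi_{e_t,v}\|^2\Big).$$
Taking row $v$ of each matrix $K_\omega Y_\omega$ gives the family $\mu^{-1}\sum_{t:\,v\in e_t}g_tz_{e_t,v}$. Statements 2–4 of Lemma VII.1 therefore bound the profit from below by
$$\sum_\omega\operatorname{Tr}\big[Y_\omega^2(K_\omega+2K_\omega^2)\big]-\Big(\frac{\sqrt\Delta}\mu+\frac{4\lambda^4\Delta}{\mu^2}+\frac{8\lambda^2\Delta}{\mu^2}\Big)\sum_t\kappa_{e_t}.$$
Since $\mu\ge\lambda^3\sqrt\Delta$, the coefficient in parentheses is at most $1/64$.

Every frequency in $F_\rho(e_t)$ is non-full at both vertices before round $t$. By statement 1, the frequency charged at $v$ thus has weight at least $\frac14\max_{\omega\in F_\rho(e_t)}w_{v\omega}$. The increment of $a_v$ adds $\sigma_v/(8\Delta)$ to $\sum_\omega\operatorname{Tr}(Y_\omega^2D'_\omega)$. Together these give
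$$\sum_\omega\operatorname{Tr}(Y_\omega^2D'_\omega)\ge\frac1{32}\sum_t\kappa_{e_t},$$
and the lemma follows. ∎

**Theorem VII.1.** *On the good event, the sequence $g_t$ produced by Algorithm 1 satisfies*
$$\Big\|\sum_{t=1}^Tg_tE_{e_t\omega}\Big\|\le\theta_L\quad\text{for all }\omega,\qquad \sum_{t=1}^Tg_t\bar p_t\ge-1 .$$

*Proof.* Say that an account *overflows* if $\|M_\omega\|>\lambda\mu$ for some $\omega$ at the end of one of its active blocks.

If a node of level $\ell$ ends and none of its accounts has overflowed, its gradient matrices have norm at most $\theta_\ell$. For $\ell=0$ this holds because $\|g_tE_{e_t\omega}\|\le1$. For $\ell\ge1$ the accounts partition the terms, so the norm is at most $2J\lambda\theta_{\ell-1}\le\theta_\ell$.

Let $t^*$ be the first round that ends with an overflow, or $T$ if there is none. We consider only the rounds up to $t^*$. Give each account the potential
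$$\Phi=\sum_\omega\operatorname{Tr}e^{H_\omega},$$
whose initial value is $\Phi_0=3Nd$.

Take any active block that has begun by round $t^*$. At its start $\|H_\omega\|\le\lambda+1$, so (1) gives $e^{H_\omega}\preceq Y_\omega^2\preceq e^{H_\omega}+I/B$. Put
$$\Psi_\omega=I+K_\omega+2K_\omega^2-\tfrac12D'_\omega .$$
Since $1+x+2x^2\ge7/8$ for all real $x$ and $D'_\omega\preceq I/4$, we have $\Psi_\omega\succeq0$ whatever the size of $K_\omega$. Lemma VII.2 now gives
$$0\le\sum_\omega\operatorname{Tr}(Y_\omega^2\Psi_\omega)\le\Phi_{\rm start}+\frac{\Phi_0}B+(\text{profit in the block}).\tag{8}$$

Suppose in addition that the block has ended and that no account of its child has overflowed. The child's gradient matrices are $\mu K_\omega$, so $\|K_\omega\|\le1$. We have $e^x\le1+x+x^2$ for $x\le1$, and
$$(K_\omega-D'_\omega)^2\preceq2K_\omega^2+2(D'_\omega)^2\preceq2K_\omega^2+\tfrac12D'_\omega .$$
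Thus $e^{K_\omega-D'_\omega}\preceq\Psi_\omega$. Golden–Thompson yields
$$\Phi_{\rm end}\le\sum_\omega\operatorname{Tr}(e^{H_\omega}\Psi_\omega)\le\sum_\omega\operatorname{Tr}(Y_\omega^2\Psi_\omega).\tag{9}$$

Inequality (9) applies to every block that ended before $t^*$. Chain (8) and (9) over the at most $B$ blocks of an account, using only (8) for the last one. This shows that every account has total profit at least $-2\Phi_0\ge-Z$. Summing over at most $Z^3$ accounts gives $\sum_{t\le t^*}g_t\bar p_t\ge-1$.

Suppose now that an overflow occurs at $t^*$, and take an overflowing account of lowest level. Then (9) applies to its last block too, so its profit is at least $\Phi_{\rm end}-2\Phi_0$. Each $M_\omega$ is bipartite, so its largest eigenvalue equals its norm. Hence $\Phi_{\rm end}\ge e^{\lambda-1/4}$, and
$$\sum_{t\le t^*}g_t\bar p_t\ge Z^{-4}e^{\lambda-1/4}-1>T$$
for large $C$. But step 5 of Algorithm 1 ensures $g_t\bar p_t\le1$ in every round, a contradiction.

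So no overflow occurs and $t^*=T$. Applying the bound on gradient matrices to the root finishes the proof. ∎

### C. Time and memory

In this subsection $\tilde O$ hides a fixed power of $\lambda$. The bounds hold whether or not the good event occurs. Vertex records are kept in balanced search trees and are created on first use.

*Implicit storage.* We keep one global list of the pairs $(e_t,g_t)$, which takes $O(T)=O(N\Delta)$ words. Each account records the round in which each of its counters became full. Whether frequency $\omega$ of a past round was routed to a given account can then be decided with $O(LJ)$ lookups in its node and that node's ancestors. Those ancestors are still alive.

*Precomputation.* Suppose an account of a level-$\ell$ node has been active for $s\le B^\ell$ rounds. It makes two passes over the frequencies. The first computes the weight estimates, which determine the classes. The second computes the stored vectors.

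For each $\omega$, the account scans its $s$ rounds and lists the $s_\omega$ terms of $M_\omega$. These scans cost $\tilde O(sd)$ in total. On the at most $2s_\omega$ vertices met by those terms, it applies $q(H_\omega)$ to the $O(\rho\lambda^2)$ sketch columns by Horner's rule. It handles one column at a time and keeps only the required coordinates. By (2), the total cost is
$$\tilde O\Big(\rho\sum_\omega s_\omega\Big)=\tilde O\Big(\sum_t\rho\,|F_\rho(e_t)|\Big)=\tilde O\big(s(d+\Delta)\big).$$

Every other vertex $v$ is isolated in $H_\omega$. Its sketched row is a scalar multiple of row $v$ of the sketch, and those random signs affect no other vertex. So only the entries to be stored are generated. By (3), this costs $\tilde O(d+\Delta)$ per vertex over all frequencies. It is done in advance for the at most $2s$ vertices the account has met, and on first use for the others.

If $s=0$, no precomputation is needed. Otherwise it is spread over the preceding idle block, which has $B^{\ell-1}$ rounds and leaves the account's state unchanged. This costs $\tilde O(B(d+\Delta))$ per round.

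*Active rounds.* Routing, charging and drawing the maps $h_c$ cost $\tilde O(d)$. By (3), computing $\psi_e$, the two features and the bet, and updating the two running sums, costs $\tilde O(d+\Delta)$.

*Totals.* An account holds $\tilde O(d+\Delta)$ words per vertex and needs $\tilde O(T+N+d)$ words of workspace. At most $2LJ^L\le\lambda^{L+1}$ accounts are alive at once, and each new account reuses the storage of its predecessor. This gives the time and memory bounds of Theorem IV.1.

### D. Proof of Theorem IV.1

It remains to bound the regret on the good event. For every $a\in[-1,1]$,
$$l_t(p_t)-l_t(a)\le G\gamma_t(a-p_t)\le Gg_t(a-\bar p_t).\tag{10}$$
The first inequality is convexity. The second is an equality when $|\bar p_t|\le1$. If $\bar p_t>1$ and $\gamma_t>0$, the middle term is nonpositive and $g_t=0$. If $\bar p_t>1$ and $\gamma_t\le0$, the last term exceeds the middle one by $G\gamma_t(1-\bar p_t)\ge0$. The case $\bar p_t<-1$ is symmetric.

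Let $\mathcal A\in\mathscr S(\beta,\tau)$. Extend its matrices $X_\omega$ to $V$ by giving each vertex the row and column of the index it represents. Unused vertices receive zeros. The extended matrices are positive semidefinite. At most $2T/\Delta$ extra vertices are used, so
$$\sum_\omega\operatorname{Tr}X_\omega\le\tau+2\beta T/\Delta .$$
By Fourier inversion, the entry of $\mathcal A$ named in round $t$ equals $\frac12\sum_\omega\operatorname{Tr}(E_{e_t\omega}X_\omega)$. Sum (10) over $t$ and apply Theorem VII.1:
$$\frac{\operatorname{Regret}(\mathcal A)}G\le\frac12\sum_\omega\operatorname{Tr}\Big(X_\omega\sum_tg_tE_{e_t\omega}\Big)+1\le\frac{\theta_L}2\Big(\tau+\frac{2\beta T}\Delta\Big)+1 .$$
Substituting $\theta_L=\lambda^{2L+3}\sqrt\Delta$ proves the theorem. ∎

*Precision.* Sections VII-A and VII-B use the characters only through $|\omega(k)|\le1$. We may therefore round $\gamma_t$, and the real and imaginary parts of $\omega(k)$, toward zero to $O(\lambda)$ bits. This adds at most $G$ to the regret. The sketch normalizations enter the weight estimates and bets only through their squares. All remaining calculations are then exact on rationals with $\lambda^{O(1)}$ bits.

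### E. Proofs of Corollary IV.1 and Proposition IV.1

*Proof of Corollary IV.1.* By Lemma III.1, take $\beta=\sqrt R$ and $\tau=N\sqrt R$. Use $L=\lfloor\sqrt{\log Z/\log\log Z}\rfloor$. Failure of the good event adds at most $2GT/Z\le G$ to the expected regret.

For (a), let $\Delta$ be the least power of $4$ that is at least $T/N$. Then $\tau\sqrt\Delta+\beta T/\sqrt\Delta\le3\sqrt{RNT}$.

For (b), let $\Delta$ be the least power of $4$ with $4\lambda^{2L+3}\sqrt{R/\Delta}\le\varepsilon$. Since $\lambda^{2L+3}=Z^{o(1)}$, this $\Delta$ is polynomial in $Nd/\varepsilon$ and satisfies $\Delta\le\Lambda R/\varepsilon^2$. Restart the algorithm every $N\Delta$ rounds, padding the last run with zero losses. Each run has expected regret at most $\varepsilon GN\Delta$, so the total is at most $\varepsilon G(T+N\Delta)$.

For (c), stop one such run just before a uniformly random round, and freeze its state. Answer each later query with the prediction that the algorithm would make next. By independence of the samples, the expected loss of this predictor equals the expected average loss of the run. This exceeds the expected loss of any comparator by at most $\varepsilon G$. ∎

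*Proof of Proposition IV.1.* Assume $m\le n$. The first $r$ horizontal slices contain $W$ entries, and every tensor supported on them has tubal rank at most $r$.

For the first claim, query each of these entries $\lfloor T/W\rfloor$ times with losses $\pm Gp$, using independent random signs. Use zero losses in the remaining rounds. The learner's expected loss is zero. By Khintchine's inequality, the best comparator has expected loss at most
$$-GW\sqrt{\lfloor T/W\rfloor/2}\le-\tfrac G2\sqrt{WT}.$$

For the second claim, draw $x\in\{\pm1\}^W$ uniformly. In each round query a uniformly random entry $a$, with loss $-Gx_ap$. The comparator $x$ has loss $-G$ per round. Fix the round and the learner's random bits. The vector of predictions that it would give on the $W$ entries is then one of at most $2^s$ fixed points $p\in[-1,1]^W$. The sub-Gaussian maximal inequality gives $\mathbb E\max_p\langle x,p\rangle\le\sqrt{2Ws}$. So the learner's expected loss in that round is at least $-G\sqrt{2s/W}$. ∎
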